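# On the smoothness of curves and surfaces that avoid the clumps of a multitype Boolean model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Polzehl attach a dimension $D$ to Boolean models that have infinitely many small particles in every region. We ask how smooth a curve or surface can be if it misses every particle. We consider Poisson balls in $\mathbb R^d$, those of radius at least $r$ having intensity $\lambda(r)$, and assume the usual moment condition on large radii but no regularity of $\lambda$. In the plane the uncovered set contains a $C^n$ arc if and only if $\int_0^1\{r\lambda(r)\}^n\,dr<\infty$. For $d\ge3$ the criterion is $\int_0^1 r\{r^{d-1}\lambda(r)\}^{2n}\,dr<\infty$. With $n=1$, the latter is also the criterion for a rectifiable curve, for every $d\ge2$. An uncovered $C^1$ hypersurface exists if and only if $\int_0^1 r\lambda(r)^{2/d}\,dr<\infty$. In planar models with $\lambda(r)\asymp r^{-D}$ and $1<D<2$, the critical order of smoothness is $1/(D-1)$, and it is attained exactly when it is not an integer.

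*Key words and phrases.* Boolean model, fractal percolation, integral test, metric entropy, rectifiability, vacancy.

## 1. Introduction

Hermann and Ohser (1993) modelled rust by superposing Boolean models of ever smaller and more numerous particles. Hall and Polzehl (1996) showed that, when particles of size at least $r$ have intensity about $r^{-D}$ with $1<D<2$, the exponent $D$ acts as a dimension of the clump boundaries viewed at finite resolution. They also noted two properties of the pattern. A positive proportion of the plane is left uncovered, and yet a given line segment crosses infinitely many particles.

These properties suggest a question. If one cannot travel between the clumps in a straight line, how smoothly can one travel between them? The uncovered set is nowhere dense, so it is not evident that it contains a differentiable arc, or even a curve of finite length.

We show that the answer is governed by $D$. There are uncovered arcs of every order of smoothness below $1/(D-1)$, and none of any higher order. Thus $D$ can be read from the uncovered set, without sorting particles by size. For general intensities we find necessary and sufficient conditions for rectifiable curves, $C^n$ arcs and $C^1$ hypersurfaces in every dimension, and for convex arcs in the plane. In the plane, a $C^1$ arc exists exactly when the uncovered area is positive. In higher dimensions positive volume is not necessary for a $C^1$ arc, and is not sufficient for a $C^1$ hypersurface.

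Section 2 describes the model and states the results. Section 3 gives examples, and Section 4 contains the proofs.

The closest earlier work concerns fractal percolation, in which cubes are deleted from successively finer grids. Chayes, Chayes and Durrett (1988) proved that connected crossings can survive. When the deletion probability is the same at all scales there are no directed crossings and no rectifiable curves; see Chayes (1995, 1996), Buczolich, Järvenpää, Järvenpää, Keleti and Pöyhtäri (2021) and, for quantitative bounds, Ganguly, Ginsburg and Jing (2026). Allowing the probability to vary with scale, Chayes, Pemantle and Peres (1997) excluded directed crossings whenever the limit set has zero area. That is the grid counterpart, for a wider class of paths, of our necessary condition when $d=2$ and $n=1$. Broman, van de Brug, Camia, Joosten and Meester (2012) studied connectivity when the area is positive. We know of no earlier necessary and sufficient conditions of the kind given here, in either model.

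Related problems include Lipschitz percolation at a single scale [Dirr, Dondl, Grimmett, Holroyd and Scheutzow (2010)], smooth curves that hit random points [Arias-Castro, Donoho, Huo and Tovey (2005)] and curve families in deterministic carpets [Mackay, Tyson and Wildrick (2013)]. Our proofs borrow several ideas. The recursion in Lemma 4.1 adapts that of Chayes, Chayes and Durrett. Orthogonal perturbations that cost only their squares go back to Nash (1954), and the link between square sums and finite length to Jones (1990). Section 4.5 uses a biased measure in the manner of Bourgain (1993), together with the principle of Preiss (1990) that a Lipschitz function is nearly affine around a segment of nearly maximal slope.

## 2. Vacant curves and surfaces

### 2.1. The discrete disc model

In the model of Hermann and Ohser, discs of radius $C_2\alpha^i$ are centered at the points of independent Poisson processes of intensity $C_1\beta^i$, for $i\ge1$, where $\alpha<1<\beta$. Its dimension is $D=-\log\beta/\log\alpha$, and the uncovered area is positive exactly when $\alpha^2\beta<1$. Theorem 2.1 below places this inequality first in a sequence: there is an uncovered $C^n$ arc exactly when
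$$\alpha^{n+1}\beta^n<1,$$
that is, when $D<1+1/n$. There is an uncovered convex arc exactly when $D<3/2$.

### 2.2. General models

Let $d\ge2$, and consider a stationary Poisson process of closed balls in $\mathbb R^d$. Write $\lambda(r)$ for the intensity of centers of balls of radius at least $r$. We assume throughout that $\lambda$ is finite on $(0,\infty)$, is not identically zero, and satisfies
$$\int_1^\infty r^{d-1}\lambda(r)\,dr<\infty. \tag{2.1}$$
Let $\mathcal V$ be the uncovered set, and call its subsets *vacant*. The volume of $\mathcal V$ is positive exactly when $\int_0^1r^{d-1}\lambda(r)\,dr<\infty$.

Let $1\le k<d$ and $m=d-k$. A *$C^s$ $k$-surface* is the graph, in some orthogonal coordinates, of a $C^s$ function from a nondegenerate ball of $\mathbb R^k$ to $\mathbb R^m$. For noninteger $s$, $C^s$ is the usual Hölder class. We speak of an *arc* if $k=1$ and a *hypersurface* if $m=1$. Lipschitz hypersurfaces and planar convex arcs are defined likewise as graphs. A *rectifiable curve* is the image of a compact interval under a nonconstant Lipschitz map.

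The letter $n$ always denotes a positive integer. When we say that objects exist if and only if a condition holds, we mean that with probability 1 some exist if it holds, and with probability 1 none exist if it fails.

**Theorem 2.1.** *Let $d=2$. Vacant $C^n$ arcs exist if and only if*
$$\int_0^1\{r\lambda(r)\}^n\,dr<\infty. \tag{2.2}$$
*Vacant convex arcs exist if and only if (2.2) holds with $n=2$.*

**Theorem 2.2.** *(a) Let $d-k\ge2$ and $2n>k$. Vacant $C^n$ $k$-surfaces exist if and only if*
$$\int_0^1 r\{r^{d-k}\lambda(r)\}^{2n/k}\,dr<\infty. \tag{2.3}$$
*(b) For every $d\ge2$, vacant rectifiable curves exist if and only if (2.3) holds with $k=n=1$.*

**Theorem 2.3.** *For every $d\ge2$, vacant $C^1$ hypersurfaces exist if and only if*
$$\int_0^1 r\lambda(r)^{2/d}\,dr<\infty. \tag{2.4}$$
*The same is true of Lipschitz hypersurfaces.*

Informally, a $k$-surface meets a ball of radius about $r$ once in each patch of width $\ell=\{r^m\lambda(r)\}^{-1/k}$. A detour changes its $n$th derivative by about $r/\ell^n$. Condition (2.2) says that these changes are summable over dyadic scales, and (2.3) says that their squares are. Squares suffice when there is room to make each change orthogonal to the accumulated one. For a $C^1$ hypersurface this can be done approximately, using long thin detours, which leads to (2.4).

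Theorems 2.1 and 2.2 settle the case of arcs for all $d$ and $n$. For triples $(d,k,n)$ not covered by Theorems 2.1–2.3 we do not have an integral test. The next result treats every $k$ when $\lambda$ is of power type.

**Theorem 2.4.** *Suppose that $\lambda(r)\asymp r^{-D}$ as $r\to0$, where $d-k<D<d$, and put $\gamma=k/(D-d+k)$. For real $s\ge1$, vacant $C^s$ $k$-surfaces exist if and only if either $s<\gamma$, or $s=\gamma$ and $\gamma$ is not an integer.*

### 2.3. Other particle shapes

Hall and Polzehl allow particles $x+rS$, with independent copies of a random shape $S$. All four theorems remain true if $S$ lies in a fixed ball and has interior points with positive probability. Indeed, $S$ then contains some fixed ball with probability $p>0$. So the covered set lies between those of two ball models, with intensities of the form $p\lambda(r/c)$ and $\lambda(r/C)$. None of our conditions distinguishes these from $\lambda$.

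## 3. Examples

The planar simulations of Hall and Polzehl use $D=1.1$, $1.25$, $1.5$ and $1.75$. The critical orders of smoothness are $10$, $4$, $2$ and $4/3$, and only the last is attained.

To compare the integral tests, let $\lambda(r)\asymp r^{-D}\{\log(1/r)\}^{-a}$ as $r\to0$. Each object in Table 1 exists if and only if $D<D_0$, or $D=D_0$ and $a>a_0$.

**Table 1.** *Thresholds for vacant objects*

| Object | Space | $D_0$ | $a_0$ |
|---|---|---|---|
| Rectifiable curve | $d\ge2$ | $d$ | $1/2$ |
| Set of positive volume | $d\ge2$ | $d$ | $1$ |
| $C^1$ hypersurface | $d\ge2$ | $d$ | $d/2$ |
| Convex arc | $d=2$ | $3/2$ | $1/2$ |
| $C^n$ arc | $d=2$ | $1+1/n$ | $1/n$ |
| $C^n$ arc | $d\ge3$ | $d-1+1/n$ | $1/(2n)$ |

For example, when $D=d=2$ and $1/2<a\le1$, the set $\mathcal V$ has zero area and contains curves of finite length, but it contains no Lipschitz graph in any direction.

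## 4. Proofs of Theorems 2.1–2.4

We prove existence in Sections 4.1–4.3 and nonexistence in Sections 4.4 and 4.5. A *dyadic* number is an integer power of 2. Since $\lambda$ is monotone, the integrals in (2.2)–(2.4) may be compared with sums along geometric sequences, and we do this without further comment.

### 4.1. Frames

Write $\mathbb R^d=\mathbb R^k\times\mathbb R^m$, let $\mathbb B$ be the closed unit ball of $\mathbb R^k$, and put $Z=\{(\xi,\eta):|\xi|\le2,\ |\eta|\le2\}$. A *frame* is a map
$$g(\xi,\eta)=(x+T\xi,\ P(\xi)+\tau\eta), \tag{4.1}$$
where $T$ is an invertible matrix, $P$ is a polynomial map of degree at most $n$, and $\tau>0$. Thus $gZ$ is a tube around a polynomial graph. Frames have constant Jacobians and form a Lie group $G$. In the first lemma, $G$ may also be the affine group of $\mathbb R^d$.

**Lemma 4.1.** *Let $\kappa>0$, and let $\mathcal K\subset G$ be compact. Suppose that for each $h\in\mathcal K$ the set $hZ$ lies in the interior of $Z$ and has diameter less than $\kappa$. Then there is $\theta=\theta(\mathcal K,\kappa)>0$ with the following property.*

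*Let $g_0\in G$, and let $\Pi_1,\Pi_2,\dots$ be independent homogeneous Poisson processes with intensities at most $\lambda_1,\lambda_2,\dots$. With probability at least $1/2$ there are sets $\mathcal S_j\subset G$, $j\ge0$, such that $g_0\in\mathcal S_0$ and:*

*(i) if $j\ge1$, $g\in\mathcal S_j$ and $\lambda_j\operatorname{vol}(gZ)\le\theta$, then $g(Z/2)$ contains no point of $\Pi_j$;*

*(ii) for each $g\in\mathcal S_j$ there is $z\in\mathbb R^d$ such that $gh\in\mathcal S_{j+1}$ whenever $h\in\mathcal K$ and $|h(0)-z|>3\kappa$.*

**Proof.** Choose a compact symmetric neighborhood $O$ of the identity so small that all its Jacobians lie in $[1/2,2]$ and, for $o,o'\in O$ and $h\in\mathcal K$,
$$o(Z/2)\subset Z,\qquad ohZ\subset Z,\qquad \operatorname{diam}(ohZ)<\kappa,\qquad |oho'(0)-h(0)|<\kappa.$$
Cover $O\mathcal K$ by $h_1O,\dots,h_MO$, with each $h_b\in O\mathcal K$, and put $\theta=1/(8M^2)$.

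For a word $w=b_1\cdots b_j$ put $g_w=g_0h_{b_1}\cdots h_{b_j}$. Call $w$ *0-bad* if $j\ge1$, $\lambda_j\operatorname{vol}(g_wZ)\le2\theta$ and $g_wZ$ meets $\Pi_j$. Call it *$(i+1)$-bad* if it is 0-bad, or if it has two $i$-bad children $wb$, $wb'$ with $h_bZ\cap h_{b'}Z=\emptyset$. These events increase with $i$ and depend only on the points in $g_wZ$. The supremum $p_i$ of their probabilities over $w$ therefore satisfies $p_0\le2\theta$ and $p_{i+1}\le2\theta+M^2p_i^2$. Hence $p_i\le4\theta\le1/2$.

Call $w$ *good* if it is not $i$-bad for any $i$. The empty word is good with probability at least $1/2$. Let $\mathcal S_j$ be the union of the sets $g_wO$ over good words of length $j$. Property (i) follows from the choice of $O$.

For (ii), let $g=g_wo$ with $w$ good. The sets $h_bZ$ belonging to bad children of $w$ intersect pairwise. So their points $h_b(0)$ all lie within $2\kappa$ of one point $z$. Given $h\in\mathcal K$, write $oh=h_bo'$. Then $|h_b(0)-h(0)|<\kappa$. If $|h(0)-z|>3\kappa$, the word $wb$ is therefore good, and $gh=g_{wb}o'\in\mathcal S_{j+1}$. ∎

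### 4.2. A construction

Fix $s\in[n,n+1)$. We shall choose a small constant $c$, a large constant $N$, the number $\theta$ and a small radius $r_0$, in that order. In this subsection $C$ depends only on $d$ and $n$. Put $r_j=r_0N^{-sj}$ and $\lambda_j=\lambda(r_{j+1}/4)$, and let $\Pi_j$ consist of the centers of balls with radii in $[r_{j+1}/4,r_j/4)$.

A *bump* is a smooth map $\psi:\mathbb R^k\to\mathbb R^m$ that is supported in $2\mathbb B$, equals a constant unit vector on $\mathbb B$, and has derivatives of orders $0,\dots,n+1$ bounded by a suitable constant $C_0=C_0(d,n)\ge1$.

We build smooth functions $f_0=0$ and $f_{j+1}=f_j+\phi_j$ on $\mathbb R^k$. At stage $j$ a *rule*, which may use the earlier stages, assigns to each $x\in\mathbb R^k$ an invertible matrix $T_{j,x}$ and a bump $\psi_{j,x}$. Write $E_{j,x}(t)=x+tT_{j,x}\mathbb B$. We require the following, whatever signs are chosen in (4.2) below.

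- **(C1)** The singular values of $T_{j,x}$ do not depend on $x$. If $y\in E_{j,x}(2)$, those of $T_{j,x}^{-1}T_{j,y}$ lie in $[1/2,2]$.
- **(C2)** The singular values of $T_{j,x}^{-1}T_{j+1,x}$ lie in $[1/(24N),24/N]$.
- **(C3)** $\lambda_j|\det T_{j,x}|\,r_j^m\operatorname{vol}(Z)\le\theta$.
- **(C4)** $r_j\|T_{j,x}^{-1}\|\le1$ and $\|\nabla f_j\|\le1/2$.

*The increments.* Let $K=E_{0,0}(1)$. Starting with $0$, select points of $K$ one at a time, each outside the sets $E_{j,x}(1)$ of the earlier ones. If $E_{j,x}(2)$ meets $E_{j,x'}(2)$, then $\|T_{j,x}^{-1}T_{j,x'}\|\le4$ by (C1). It follows that the sets $E_{j,x}(1/5)$ of selected points are disjoint. So the selection ends with a finite set $X_j$ whose sets $E_{j,x}(1)$ cover $K$. Note that $X_0=\{0\}$.

It also follows that $E_{j,x'}(1/5)\subset E_{j,x}(11)$ whenever $E_{j,x}(2)$ meets $E_{j,x'}(2)$. Comparing volumes, we can color $X_j$ with colors $1,\dots,\chi$, where $\chi=55^k$, so that sets $E_{j,x}(2)$ of the same color are disjoint. Put
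$$\phi_j(y)=r_j\sum_{x\in X_j}a_x\,\psi_{j,x}\{T_{j,x}^{-1}(y-x)\},\qquad a_x=\pm c\,(4C_0)^{-\operatorname{color}(x)}. \tag{4.2}$$
Using only (C1) at stage $j$, we have for every $y$
$$\big\|\nabla_\xi^i\,\phi_j(y+T_{j,y}\xi)\big|_{\xi=0}\big\|\le Cc\,r_j,\qquad 0\le i\le n+1. \tag{4.3}$$

*The frames.* Let $P_{j,x}$ be the Taylor polynomial of degree $n$ of $\xi\mapsto f_j(x+T_{j,x}\xi)$ at $0$. Define
$$g_{j,x}(\xi,\eta)=(x+T_{j,x}\xi,\ P_{j,x}(\xi)+r_j\eta),\qquad H_{j,x}(\xi)=\frac{f_{j+1}(x+T_{j,x}\xi)-P_{j,x}(\xi)}{r_j}.$$
By (C1), (C2) and (4.3), the derivative of order $n+1$ of $f_j(x+T_{j,x}\xi)$ is bounded on $\mathbb B$ by
$$Cc\sum_{i<j}r_i(24/N)^{(n+1)(j-i)}\le Cc\,r_j \tag{4.4}$$
for large $N$, because $s<n+1$. Hence on $\mathbb B$ we have $|f_j(x+T_{j,x}\xi)-P_{j,x}(\xi)|\le Cc\,r_j$, and the derivatives of $H_{j,x}$ of orders $0,\dots,n+1$ are at most $Cc$. Fix $c\le1/4$ so that every factor $Cc$ here and in Section 4.3 is at most $1/4$. Put $\kappa=c(4C_0)^{-\chi}/12$.

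If $y=x+T_{j,x}\xi$ with $\xi\in\mathbb B$, then $h=g_{j,x}^{-1}g_{j+1,y}$ is given by
$$h(\xi',\eta')=(\xi+M\xi',\ Q(M\xi')+N^{-s}\eta'),$$
where $M=T_{j,x}^{-1}T_{j+1,y}$ and $Q$ is the Taylor polynomial of degree $n$ of $H_{j,x}(\xi+\cdot)$ at $0$. In particular, $h(0)=(\xi,H_{j,x}(\xi))$.

Let $\mathcal K$ consist of all maps of this form for which $|\xi|\le1$, the singular values of $M$ lie in $[1/(48N),48/N]$, and the derivatives of $Q$ at $0$ of orders $0,\dots,n$ are at most $1/4$. For large $N$, Lemma 4.1 applies to $\mathcal K$ and determines $\theta$. Take $g_0=g_{0,0}$, and work on the event of that lemma.

*The signs.* Suppose that $g_{j,x}\in\mathcal S_j$ for all $x\in X_j$. Let $z_x=(z_x',z_x'')$ be the point given by (ii), and let $\xi_x$ be the point of $\mathbb B$ nearest to $z'_x$. Choose the signs in increasing order of color. When the turn of $x$ comes, its bump adds $a_x$ times a unit vector to $H_{j,x}(\xi_x)$. For one of the two signs, the resulting value is at distance at least $|a_x|$ from $z_x''$. Other bumps of the same color do not alter this value, and later colors alter it by at most $|a_x|/3$. Thus
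$$|H_{j,x}(\xi_x)-z_x''|\ge8\kappa.$$
It follows that
$$|(\xi,H_{j,x}(\xi))-z_x|>4\kappa\qquad\text{for all }\xi\in\mathbb B, \tag{4.5}$$
since otherwise $|\xi-\xi_x|\le4\kappa$ and $|H_{j,x}(\xi_x)-z''_x|\le5\kappa$. By (ii), $g_{j+1,y}\in\mathcal S_{j+1}$ for every $y\in K$, and the induction continues.

*The limit.* Let $j\ge1$ and $y\in K$. By (C3) and (i), $g_{j,y}(Z/2)$ misses $\Pi_j$. By (C4) and the Taylor estimate above, this set contains the ball of radius $r_j/2$ about $(y,f_j(y))$. The uniform limit $f$ of the $f_j$ satisfies $|f-f_j|\le r_j/4$, since $|\phi_i|\le cr_i/3$. So the graph of $f$ over $K$ misses all balls of radius less than $r_1/4$.

The larger balls are independent of these. By (2.1), with positive probability they all miss the nonrandom set $K\times\{|\eta|\le r_0\}$. Thus the graph is vacant on an event of positive probability. By ergodicity, some translate of that event occurs with probability 1.

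### 4.3. Proofs of sufficiency

It remains to supply rules and to check the smoothness of $f$. Fix a smooth cutoff $\zeta$, supported in $2\mathbb B$ and equal to 1 near $\mathbb B$. Unless stated otherwise, $\psi_{j,x}$ is $\zeta$ times a fixed unit vector.

**Theorem 2.4.** Since $\gamma>1$, it suffices to treat noninteger $s\in(1,\gamma]$. Take $n=\lfloor s\rfloor$ and $T_{j,x}=\ell_jI$, with $\ell_j=c'r_j^{1/s}$. Conditions (C1) and (C2) are immediate, (C3) holds for small $c'$, and (C4) then holds for small $r_0$. By (4.3),
$$|\nabla^nf(x)-\nabla^nf(y)|\le C'\sum_j\min(\ell_j^{s-n},\ |x-y|\ell_j^{s-n-1})\le C''|x-y|^{s-n}.$$
So $f\in C^s$. ∎

From now on $s=n$. Except in the proof for Theorem 2.3, put
$$b_j=r_j\{r_j^m\lambda_j\operatorname{vol}(Z)/\theta\}^{n/k}.$$
If $T_{j,x}=\ell_jI$, then (C3) says that $r_j/\ell_j^n\ge b_j$.

**Theorem 2.1.** Put
$$\sigma_j=\sum_{i\ge0}2^{-|i-j|}b_i,\qquad T_{j,x}=\ell_j=(r_j/\sigma_j)^{1/n}. \tag{4.6}$$
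Then $\sigma_j\ge b_j$ and $1/2\le\sigma_{j+1}/\sigma_j\le2$, which gives (C1)–(C3). By (2.2), $\sum\sigma_j\to0$ as $r_0\to0$. Since $r_j/\ell_j\le r_j+\sigma_j$, (C4) holds for small $r_0$. Finally $|\phi_j^{(n)}|\le\sigma_j$, so $f\in C^n$.

A $C^2$ function is convex or concave on some subinterval, so the case $n=2$ also yields a convex arc. ∎

**Theorems 2.2(a) and 2.3.** For Theorem 2.3, where $m=n=1$, put instead $b_j=r_j\{\lambda_j\operatorname{vol}(Z)/\theta\}^{1/d}$. In both theorems the hypothesis gives $\sum b_j^2\to0$ as $r_0\to0$.

Choose $0=j_0<j_1<\cdots$ with $\sum_{j\ge j_i}b_j^2\le8^{-i}\sum_jb_j^2$, and put $\rho_j=2^{-i}/10$ for $j_i\le j<j_{i+1}$. Let $\sigma_j=\sum_i2^{-|i-j|}b_i/\rho_i$. Then $\rho_j\downarrow0$ and $\rho_j\sigma_j\ge b_j$. Consecutive terms of either sequence have ratio in $[1/2,2]$, and $\sum\sigma_j^2\le1/4$ for small $r_0$.

We shall keep $\nabla^nf_j(x)$ on a sphere of radius $\rho_j$ whose center hardly moves. Regard $\nabla^nf_j(x)$ as a Euclidean vector. Define unit vector fields in the same space by taking $\nu_0$ constant and
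$$\nu_{j+1}=\frac{\rho_j\nu_j+\nabla^n\phi_j}{|\rho_j\nu_j+\nabla^n\phi_j|}.$$

*Rule for Theorem 2.2(a).* Take $T_{j,x}=\ell_jI$ with $\ell_j^n=r_j/(\rho_j\sigma_j)$, so that (C3) holds. Choose the bump so that $\nu_j(x)\cdot\nabla^n\psi_{j,x}(\xi)=0$ for all $\xi$.

This is possible because $m\ge2$. Write $\nu_j(x)\cdot\nabla^n\psi=\sum_iA_i\psi^i$, where the $A_i$ are homogeneous differential operators of order $n$ with constant coefficients. The pair $(A_1,A_2)$ is a scalar multiple of a pair $(B_1,B_2)$ whose coefficients form a unit vector. For a bounded multiple $\pi$ of a suitable monomial of degree $n$, the constant vector $(B_2\pi,-B_1\pi)$ has length 1. Take $\psi_{j,x}=(B_2(\zeta\pi),-B_1(\zeta\pi),0,\dots,0)$.

*Rule for Theorem 2.3.* Let $T_{j,x}$ be symmetric, with eigenvalue $\ell_j=r_j/(\rho_j\sigma_j^2)$ along $\nu_j(x)$ and eigenvalue $\sigma_j\ell_j$ on the orthogonal complement. The left side of (C3) equals $\theta\rho_j\{b_j/(\rho_j\sigma_j)\}^d\le\theta$. Two matrices $T,T'$ with these eigenvalues, and with axes $\nu,\nu'$, satisfy
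$$\|T^{-1}T'\|\le1+|\nu-\nu'|/\sigma_j. \tag{4.7}$$

For both rules we claim that
$$\|\nabla\nu_j(x)\,T_{j,x}\|\le\sigma_j/10\qquad\text{for all }x. \tag{4.8}$$
This is trivial for $j=0$. Assume it for $j$, and traverse the segment from $x$ to $y\in E_{j,x}(2)$ in unit time. As long as $\nu_j$ stays within $\sigma_j$ of $\nu_j(x)$, its speed is at most $2\sigma_j/5$, by (4.7) and (4.8). Hence $|\nu_j(y)-\nu_j(x)|\le\sigma_j$, and (C1) holds at stage $j$.

Since $r_j\|T_{j,x}^{-1}\|^n\le\rho_j\sigma_j$, (4.3) bounds both $|\nabla^n\phi_j(x)|$ and $\|\nabla(\nabla^n\phi_j)(x)T_{j,x}\|$ by $Cc\rho_j\sigma_j$. Therefore
$$|\nu_{j+1}-\nu_j|\le2\sigma_j,\qquad \|\nabla\nu_{j+1}(x)T_{j,x}\|\le3\sigma_j.$$
The ratios of corresponding eigenvalues of $T_{j+1,x}$ and $T_{j,x}$ lie in $[1/(4N),8/N]$. So the first inequality and (4.7) give (C2). The second then gives (4.8) for $j+1$, if $N$ is large.

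Next we have
$$|\nu_j\cdot\nabla^n\phi_j|\le Cc\,\rho_j\sigma_j^2.$$
Under the first rule this follows from the choice of bumps, since $|\nu_j(y)-\nu_j(x)|\le\sigma_j$ on the support of the bump at $x$. Under the second, (4.3) bounds the derivative of $\phi_j$ in the direction $\nu_j$ by $Cc\,r_j/\ell_j$.

Consequently $|\rho_j\nu_j+\nabla^n\phi_j|$ differs from $\rho_j$ by at most $3\rho_j\sigma_j^2$. The centers $U_j=\nabla^nf_j-\rho_j\nu_j$ satisfy
$$|U_{j+1}-U_j|=\big|\,|\rho_j\nu_j+\nabla^n\phi_j|-\rho_{j+1}\big|\le\rho_j-\rho_{j+1}+3\rho_j\sigma_j^2.$$
The right side is summable and $\rho_j\to0$. So $\nabla^nf_j$ converges uniformly, and $f\in C^n$. The same inequality gives $|\nabla^nf_j|\le1/2$, which verifies (C4) when $n=1$. When $n\ge2$, (C4) follows for small $r_0$ from $r_j/\ell_j\le r_j^{1-1/n}$. ∎

**Theorem 2.2(b).** For $d\ge3$ use part (a). For $d=2$ we repeat the construction with parametrized curves in place of graphs. Take $k=m=n=1$ and use (4.6). Now $\sum\sigma_j^2\to0$ as $r_0\to0$.

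Put $\Gamma_0(x)=(x,0)$ and $\Gamma_{j+1}=\Gamma_j+\phi_j$. Here $\phi_j$ is given by (4.2) with $\psi_{j,x}=\zeta e_{j,x}$, where $e_{j,x}\in\mathbb R^2$ is the left unit normal to $\Gamma_j'(x)$. As in (4.3) and (4.4), $|\phi_j'|\le Cc\sigma_j$ and $|\Gamma_j''|\le Cc\sigma_j/\ell_j$. Since $e_{j,x}\perp\Gamma'_j(x)$, we get $|\Gamma_j'\cdot\phi_j'|\le\sigma_j^2$. So $|\Gamma_j'|^2$ changes by at most $3\sigma_j^2$ at stage $j$, and all speeds lie in $[1/2,2]$ if $r_0$ is small.

Use the affine maps and functions
$$g_{j,x}(\xi,\eta)=\Gamma_j(x)+\ell_j\xi\,\Gamma_j'(x)+r_j\eta\,e_{j,x},\qquad H_{j,x}(\xi)=\frac{e_{j,x}\cdot\{\Gamma_{j+1}(x+\ell_j\xi)-\Gamma_j(x)\}}{r_j}.$$
For $y=x+\ell_j\xi$ with $|\xi|\le1$, we have $|\Gamma'_{j+1}(y)-\Gamma_j'(x)|\le Cc\sigma_j$. Hence $|H_{j,x}|$ and $|H'_{j,x}|$ are at most $1/4$ there. Also $h=g_{j,x}^{-1}g_{j+1,y}$ satisfies $|h(0)-(\xi,H_{j,x}(\xi))|\le C\sigma_j$, which is less than $\kappa$ for small $r_0$. Because $r_j=\sigma_j\ell_j$, the linear part of $h$ has entries at most $C/N$ in absolute value and determinant at least $1/(8N^2)$.

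Apply Lemma 4.1 to the compact set of affine maps with these last two properties and $|h(0)|\le3/2$. The same choice of signs gives (4.5), and so $|h(0)-z_x|>3\kappa$. The set $g_{j,y}(Z/2)$ contains the disc of radius $r_j/2$ about $\Gamma_j(y)$, so vacancy follows as before. The limit is 2-Lipschitz. It is nonconstant on $K=[-\ell_0,\ell_0]$, because it lies within $r_0/4<\ell_0$ of $\Gamma_0$. ∎

### 4.4. Necessity in Theorems 2.2 and 2.4

We use two classical entropy bounds. For $0<\varepsilon\le1$, each of the following sets can be covered by $\exp(C\varepsilon^{-k/t})$ balls of radius $\varepsilon$ in the uniform norm on $[0,1]^k$:

- the unit ball of $C^t[0,1]^k$, for $t>0$ [Kolmogorov and Tikhomirov (1959)];
- the unit ball of the Sobolev space $H^t(\mathbb R^k)$, for $t>k/2$ [Birman and Solomjak (1967)].

Put $\Lambda(r)=r^m\lambda(r)$. Let $\mathcal F$ be a nonrandom family of continuous maps from a cube to $\mathbb R^d$, each of whose images projects onto a subset of $\mathbb R^k$ of measure at least $a$. If $\mathcal F$ is the union of $M$ sets of uniform diameter at most $r/2$, then
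$$P(\text{some member of }\mathcal F\text{ has vacant image})\le M\exp\{-c_d\,a\Lambda(r)\}. \tag{4.9}$$
To see this, pick one member of each set. By Fubini's theorem, the $r/2$-neighborhood of its image has volume at least $c_dar^m$. If any member of that set has vacant image, this neighborhood contains no center of a ball of radius at least $r$.

**Theorem 2.4.** Suppose that $s>\gamma$, or that $s=\gamma$ is an integer. After a permutation of coordinates, a vacant $C^s$ surface contains the graph of a $C^s$ function $f$ over a cube in $\mathbb R^k$. Fix $\eta>0$. By Taylor's theorem there are a rational cube $x+[0,\ell]^k$ and a polynomial $P$ with rational coefficients such that $\xi\mapsto(f-P)(x+\ell\xi)$ has norm at most $\eta\ell^\gamma$ in $C^\gamma[0,1]^k$.

For each of the countably many triples $(x,\ell,P)$, apply (4.9) to all such graphs. For small $r$ we have $\log M\le C\eta^{k/\gamma}\ell^kr^{-k/\gamma}$ and $a\Lambda(r)\ge c\ell^kr^{-k/\gamma}$, with constants independent of the triple. If $\eta$ was chosen small enough, the bound tends to zero as $r\to0$. ∎

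**Theorem 2.2.** Put $k=n=1$ in case (b). In either case, after a permutation of coordinates, a vacant object yields a map $\Gamma\in H^n(\mathbb R^k;\mathbb R^d)$ such that $\Gamma([0,1]^k)$ is vacant and has projection of measure at least $a$, for some rational $a>0$. Fix $a$. Write $\langle\omega\rangle=1+|\omega|$, and for $R\ge1$ put
$$\Omega(R)^2=\int|\hat\Gamma(\omega)|^2\langle\omega\rangle^{2n}\min\{\langle\omega\rangle/R,\ R/\langle\omega\rangle\}^{1/2}\,d\omega.$$
The sum of $\Omega(R)^2$ over dyadic $R$ is finite.

Suppose that $\Omega(R)\le\delta$, and split $\hat\Gamma$ at $\langle\omega\rangle=R$. The low-frequency part has norm at most $\delta R^{1/4}$ in $H^{n+1/4}$. The high-frequency part has norm at most $\delta R^{-1/4}$ in $H^{n-1/4}$. Since $n-1/4>k/2$, the maps with $\Omega(R)\le\delta$ are covered by $\exp(CR^k)$ sets of diameter $4\delta R^{-n}$.

Consider small dyadic $r$ with $\Lambda(r)\ge(\log r)^2$. Let $R(r)$ be the largest dyadic number with $CR^k\le c_da\Lambda(r)/2$, and take $\delta=rR(r)^n/8$. By (4.9) and the Borel–Cantelli lemma, with probability 1 every $\Gamma$ as above satisfies
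$$rR(r)^n<8\,\Omega\{R(r)\}$$
for all but finitely many of these $r$.

Square this inequality and sum over $r$, grouping terms by the value of $R(r)$. Each group is dominated by a geometric series, and so contributes at most a constant times $\Omega(R)^2$. If any such $\Gamma$ exists, then $\sum r^2\Lambda(r)^{2n/k}$ over these $r$ is therefore finite. The remaining small dyadic $r$ have $\Lambda(r)<(\log r)^2$ and also give a finite sum. This is (2.3). ∎

### 4.5. Necessity in Theorems 2.1 and 2.3

The preceding argument averages over the whole surface, and so detects only square sums. We now examine a hypersurface on a sparse set, chosen so that its deviations from polynomials are summable. That set depends on the Poisson process, so we first need a bound that holds for all choices at once.

Let $m=1$. For $M\ge2$, let $\mathcal K(M)$ be the set of frames (4.1) for which $|x|$, $\|T\|$, $\|T^{-1}\|$, $\tau$, $1/\tau$ and the absolute values of the coefficients of $P$ are all at most $M$.

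**Lemma 4.2.** *There is $C=C(d,n)$ such that, with probability 1, the following holds for all sufficiently small dyadic $r$. Take any finite rooted tree with at most two children per vertex, and any frames $g_v$ with $g_u^{-1}g_v\in\mathcal K(M_v)$. Here $u$ is the parent of $v$, and $g_u$ is the identity if $v$ is the root. If the sets $g_vZ$ at the leaves are disjoint and contain no center of a ball of radius at least $r$, then*
$$\lambda(r)\sum_{\text{leaves }v}\operatorname{vol}(g_vZ)\le C\Big\{\log(1/r)+\sum_{\text{all }v}\log M_v\Big\}.$$

**Proof.** Let $O$ be a compact symmetric neighborhood of the identity whose members map $Z/2$ into $Z$ and have Jacobians in $[1/2,2]$. Products and inverses in $G$ are polynomial in $x,T,T^{-1},\tau,1/\tau$ and the coefficients of $P$. So on $O\mathcal K(M)$ these coordinates are at most $M^{C}$, and two members $h,h'$ whose coordinates differ by at most $M^{-C'}$ satisfy $h^{-1}h'\in O$. Thus for each $i\ge1$ we can cover $O\mathcal K(2^i)$ by at most $2^{C''i}$ sets $hO$.

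Call these $h$ *letters*. Give each a cost equal to a fixed multiple of $i$, so large that $\sum e^{-\text{cost}}\le1/4$ over all letters. The sum of $e^{-\text{total cost}}$ over all finite binary trees labelled by letters is then at most 1. This follows by induction on height, since $W\le1$ implies $(1+W)^2/4\le1$.

Given a labelled tree, let $\tilde g_v$ be the product of the letters from the root to $v$, and let $U$ be the union of the sets $\tilde g_v(Z/2)$ at the leaves. By a union bound, with probability at least $1-r$ every $U$ containing no center of a ball of radius at least $r$ satisfies
$$\lambda(r)\operatorname{vol}(U)\le\log(1/r)+\text{total cost}.$$
By the Borel–Cantelli lemma, this holds for all small dyadic $r$.

Given the $g_v$, choose letters from the root downward, of cost at most $C\log M_v$, so that $g_v\in\tilde g_vO$. Then $\tilde g_v(Z/2)$ lies in $g_vZ$ and has at least $2^{-d-1}$ times its volume. The lemma follows. ∎

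A *weighted subdivision* of a compact interval $I_0$ is obtained by splitting $I_0$ at a point of its closed middle third, treating both parts likewise, and so on. It carries additive masses $\mu(I)$, with $\mu(I_0)=1$, such that each child has at most $3/4$ of its parent's mass. It also carries numbers $\varepsilon(I)\ge0$ with
$$\sum_I\mu(I)\varepsilon(I)<\infty. \tag{4.10}$$

**Lemma 4.3.** *Work on the event of Lemma 4.2, and let $a>0$ and $b>an$. Suppose there are a weighted subdivision, a constant $A\ge2$ and frames $g_{I,\delta}$, for $0<\delta\le1$, such that:*

*(F1) $g_{I_0,\delta}\in\mathcal K(A/\delta)$, and $g_{I,\delta}^{-1}g_{I',\delta}\in\mathcal K(A+A\varepsilon(I)/\delta)$ for each child $I'$ of $I$;*

*(F2) $g_{I,\delta}Z$ has volume at least $\delta^a|I|^b/A$, and its points have first coordinate in the middle third of $I$;*

*(F3) if $\varepsilon(I)\le\delta$, every point of $g_{I,\delta}Z$ is within $A\delta|I|^n$ of $\mathcal V$.*

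*Then $\int_0^1\{r^a\lambda(r)\}^{n/(b-an)}\,dr<\infty$.*

**Proof.** Constants here may depend on all the data, but not on $r$ or $L$. Put $q=\log_3(4/3)$ and
$$\Omega(L)=\sum_{|I|>L/3}\mu(I)\varepsilon(I)(L/|I|)^q.$$
By (4.10), the sum of $\Omega(L)$ over dyadic $L$ is finite.

Take dyadic $r$ and $L$, with $r$ small and $r\le L^n\le r^{1/2}$, and put $\delta=r/(2AL^n)$. We claim that, for a constant $C^*$,
$$\Omega(L)\le\delta/2\quad\Longrightarrow\quad\lambda(r)\,r^aL^{b-an}\le C^*. \tag{4.11}$$

The maximal intervals of length at most $L$ have lengths exceeding $L/3$ and total mass 1. Let $\mathcal G$ consist of those with $\varepsilon(I)\le\delta$. If $\Omega(L)\le\delta/2$, Markov's inequality shows that $\mathcal G$ has mass at least $1/2$. By (F2) and (F3), the sets $g_{I,\delta}Z$ for $I\in\mathcal G$ are disjoint and contain no center of a ball of radius at least $r$.

For $t>0$, consider the tree formed by the $I\in\mathcal G$ with $\mu(I)>t$ and their ancestors. If $I\in\mathcal G$ lies $i$ generations below $J$, then $L\ge3^{-i}|J|$, and so
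$$\mu(I)\le(3/4)^i\mu(J)\le\mu(J)(L/|J|)^q.$$
Thus $J$ belongs to the tree only if $t<\mu(J)(L/|J|)^q$. Apply Lemma 4.2 whenever the tree is nonempty, and integrate over $t$. Using (F1) and (F2), we obtain
$$\lambda(r)\delta^aL^b\le CL^q\log(1/r)+C\sum_{|J|>L}\mu(J)(L/|J|)^q\{1+\varepsilon(J)/\delta\}.$$
The first term is bounded, because $L^n\le r^{1/2}$. Each child has at most $2/3$ of its parent's length, so the sum is at most $\sum_{i\ge0}(2/3)^{qi}+\Omega(L)/\delta$. This proves (4.11).

Now let $L(r)$ be the least dyadic $L$ with $L^n\ge r$ and $\lambda(r)r^aL^{b-an}>C^*$. By (4.11), for each small dyadic $r$,
$$\text{either}\quad r/L(r)^n<r^{1/2}\qquad\text{or}\quad r/L(r)^n<4A\,\Omega\{L(r)\}.$$
Grouping the terms of the second kind by the value of $L(r)$, we find that $\sum_rr/L(r)^n<\infty$. Since $r/L(r)^n$ is at least a constant multiple of $\min[1,\ r\{r^a\lambda(r)\}^{n/(b-an)}]$, the lemma follows. ∎

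We apply Lemma 4.2 in a countable dense set of orthogonal coordinate systems. This suffices, because a Lipschitz, $C^n$ or convex graph contains a graph of the same kind in all nearby systems. Below, $t_I$ is the midpoint of $I$.

**Theorem 2.1, for $n\ge2$ and for convex arcs.** The case $n=1$ is contained in Theorem 2.3. Suppose that the graph of $f$ is vacant, and let $I_0$ be interior to its domain. Put $F=f^{(n-1)}$. In the convex case take $n=2$ and let $F$ be the right derivative. In both cases the slope $\Phi(I)$ of the chord of $F$ over $I\subset I_0$ is bounded below.

Split intervals at their midpoints. The halves of $I$ have slopes $\Phi(I)\pm\Delta(I)$, with $\Delta(I)\ge0$. Give $2/3$ of the mass of $I$ to a half with the smaller slope. From one generation to the next, the $\mu$-average of $\Phi$ then falls by $\frac13\sum\mu(I)\Delta(I)$, summed over the earlier generation. Hence $\sum_I\mu(I)\Delta(I)<\infty$. Put
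$$\varepsilon(I)=\sum_{J\subseteq I}\Delta(J)(|J|/|I|)^2.$$
If $J$ lies $i$ generations below $I$, then $\mu(I)(|J|/|I|)^2\le(3/4)^i\mu(J)$. So (4.10) holds.

The polygonal interpolants of $F$ converge to $F$ in $L^1$, and splitting $J$ changes the interpolant by $\Delta(J)|J|^2/4$ in that norm. So $F$ is within $\varepsilon(I)|I|^2$ of its chord in $L^1(I)$. Integrating $n-1$ times gives a polynomial $P_I$ of degree at most $n$ with
$$|f-P_I|\le\varepsilon(I)|I|^n\quad\text{on }I.$$
Define
$$g_{I,\delta}(\xi,\eta)=(t,\ P_I(t)+\delta|I|^n\eta),\qquad t=t_I+|I|\xi/12.$$
Then (F2) holds with $a=1$ and $b=n+1$, and (F3) holds. For a child $I'$ we have $\varepsilon(I')\le4\varepsilon(I)$, so $|P_{I'}-P_I|\le2\varepsilon(I)|I|^n$ on $I'$. This gives (F1), by equivalence of norms on polynomials of degree at most $n$. Lemma 4.3 yields (2.2). ∎

**Theorem 2.3.** Here $n=1$ and $k=d-1$. Write points of $\mathbb R^k$ as $(t,u)$, with $u\in\mathbb R^{k-1}$; the variable $u$ is absent if $d=2$. Suppose that the graph of a Lipschitz function $f$ is vacant over
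$$I_0\times\{u:|u-u_0|\le3|I_0|\}. \tag{4.12}$$
Extend $f$ to $\mathbb R^k$, and let $B/10>0$ be a Lipschitz constant for it.

*The subdivision.* As we subdivide, we attach a value of $u$ to each division point, beginning with $u_0$ at both ends of $I_0$. Let $u_I(t)$ and $F_I(t)$ be the affine functions interpolating $u$ and $f(t,u)$ at the ends of $I$, with slopes $u_I'$ and $F_I'$. Put
$$P_I(t,u)=F_I(t)+2Bu_I'\cdot\{u-u_I(t)\},\qquad \Phi(I)=F_I'-B|u_I'|^2.$$
Since $f$ is Lipschitz, $\Phi$ is bounded above. Among all $(t,u)$ with $t$ in the middle third of $I$, choose $(t^*,u^*)$ to maximize
$$|f(t,u)-P_I(t,u)|/|I|-54B\,|u-u_I(t)|^2/|I|^2.$$
The maximum is attained and is nonnegative. Split $I$ at $t^*$, and attach $u^*$ to that point. Put
$$e=(f-P_I)(t^*,u^*)/|I|,\qquad w=\{u^*-u_I(t^*)\}/|I|,\qquad\varepsilon(I)=|e|.$$
Then $54B|w|^2\le\varepsilon(I)$. Also, for $t$ in the middle third of $I$ and all $u$,
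$$|f(t,u)-P_I(t,u)|\le\varepsilon(I)|I|+54B\,|u-u_I(t)|^2/|I|. \tag{4.13}$$

*The masses.* Let the left and right children $I_-$ and $I_+$ have lengths $p|I|$ and $(1-p)|I|$. Direct calculation gives
$$\Phi(I_-)-\Phi(I)=\frac ep-\frac{B|w|^2}{p^2},\qquad \Phi(I_+)-\Phi(I)=-\frac e{1-p}-\frac{B|w|^2}{(1-p)^2}.$$
Give $I_-$ the fraction $p+(\operatorname{sgn}e)/12$ of the mass of $I$. This fraction lies in $[1/4,3/4]$. The mean increase in $\Phi$ is then at least
$$\frac{|e|}{12}\Big(\frac1p+\frac1{1-p}\Big)-9B|w|^2\ge\frac{\varepsilon(I)}6.$$
Since $\Phi$ is bounded above, (4.10) follows.

*Staying in the region (4.12).* Put $v_I=1+|u_I'|$. The Lipschitz bound gives
$$54B|w|^2\le\varepsilon(I)\le(B/10)(v_I+|w|)+2Bv_I|w|,$$
which forces $|w|\le v_I/10$. For a child $I'$ we have $|u'_{I'}-u_I'|\le3|w|$, and so $v_{I'}|I'|\le\frac{13}{15}v_I|I|$. Moreover $|u_{I'}-u_I|\le|w||I|\le v_I|I|/10$ on $I'$. Summing a geometric series shows that $|u_I-u_0|\le|I_0|$ on every $I$.

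*The frames.* Writing $\xi=(\xi_1,\xi')$, define
$$g_{I,\delta}(\xi,\eta)=(t,\ u,\ P_I(t,u)+\delta|I|\eta),\qquad t=t_I+|I|\xi_1/12,\quad u=u_I(t)+\delta^{1/2}|I|\xi'.$$
The Jacobian is $\delta^{d/2}|I|^d/12$, so (F2) holds with $a=d/2$ and $b=d$. The set $g_{I,\delta}Z$ lies over the region (4.12), so (4.13) gives (F3).

For (F1), let $I'$ be a child of $I$. Along the segment $\{(t,u_{I'}(t)):t\in I'\}$, the affine function $P_{I'}-P_I$ runs between $0$ and $e|I|$. Its gradient in $u$ has length at most $6B|w|$. Hence, over the base of $g_{I',\delta}Z$,
$$\frac{|u_{I'}-u_I|}{\delta^{1/2}|I|}\le\frac{|w|}{\delta^{1/2}},\qquad \frac{|P_{I'}-P_I|}{\delta|I|}\le\frac{\varepsilon(I)}\delta+\frac{12B|w|}{\delta^{1/2}}.$$
Both bounds are at most $C\{1+\varepsilon(I)/\delta\}$, because $54B|w|^2\le\varepsilon(I)$. The affine map $g_{I,\delta}^{-1}g_{I',\delta}$ is triangular, with diagonal entries $|I'|/|I|\in[1/3,2/3]$. Its first component has bounded coefficients, and the two bounds control all its other coefficients. The condition on $g_{I_0,\delta}$ is immediate from the definition. Thus (F1) holds, and Lemma 4.3 yields (2.4). ∎
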